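# The Trade-off between Strength and Correlation in Random Forests on Weak Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Breiman bounded the error of a random forest by the correlation $\bar\rho$ of its trees divided by the square of their strength $s$. We study how small this ratio can be for two equally likely classes and weak inputs that are independent given the class. We prove a lower bound for $\bar\rho$ in terms of $s$. It holds for every forest of trees with single-input splits and at most $N$ leaves, however the trees are grown. On symmetric binary inputs, explicit forests show that the bound is asymptotically sharp. For $M$ such inputs, with Bayes rate tending to $\Phi(-\mu)$ and $1\ll\log N\ll M$, we find the limiting trade-off exactly. It is a staircase. The least ratio stays at $1/\mu^2$ until the strength falls to the order of the cube of its maximum, and drops again at the fifth power, the seventh, and so on. Forests that minimize the ratio on the second step miss the Bayes rate, which a forest of stumps attains.

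**Keywords:** classification, ensemble, strength, correlation, lower bound

## 1. Strength and correlation

### 1.1. Introduction

Building on Amit and Geman (1997), Breiman (2001) described a random forest by two numbers. Let the class be $Y=\pm1$, and let the tree $h(\mathbf x,\Theta)$ vote $\pm1$. With the training set held fixed, put

$$g(\mathbf x)=E_\Theta h(\mathbf x,\Theta),\qquad mr=Yg(\mathbf X),\qquad s=E\,mr .$$

These are the vote, the margin and the strength. If $sd(\Theta)$ is the standard deviation of $Yh(\mathbf X,\Theta)$ for fixed $\Theta$, the mean correlation $\bar\rho$ between trees satisfies

$$\operatorname{var}(mr)=\bar\rho\,(E_\Theta\, sd(\Theta))^2\le\bar\rho. \tag{1}$$

For $s>0$, Breiman showed that the error $PE^*=P(mr<0)$ is at most $\bar\rho(1-s^2)/s^2$. He proposed $\bar\rho/s^2$, called the c/s2 ratio, as a guide to designing forests. In his experiment with 1,000 weak inputs, independent given the class, the error came down to 2.8%, but the ratio did not go below .83. He left open whether other kinds of randomness would give better forests.

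How low can the correlation be made at a given strength, if every kind of randomness is allowed? We answer this for a two-class idealization of that experiment.

**Definition 1.1.** Let $0<\gamma\le1/4$. The data are *$\gamma$-weak* if the two classes are equally likely, the inputs $X_1,\dots,X_M$ are independent given $Y$, and each $a_i=E(Y\mid X_i)$ satisfies $|a_i|\le\gamma$. Their *information*, assumed positive, is

$$J=\max_{\pm}\ \sum_i E\,\frac{a_i^2}{1\pm a_i}.$$

The data are *symmetric* if, in addition, $X_i=\pm1$ and $P(X_i=Y\mid Y)=(1+\gamma)/2$ for every $i$. Then $J=M\gamma^2/(1-\gamma^2)$.

In general the inputs may be numerical or categorical and need not share a distribution. A *tree* will have at most $N\ge2$ leaves, and each split asks whether one input lies in some set. A *forest* is any probability distribution on trees. It may depend in any way on the training set, or on the true distribution. This includes bagging, Breiman's Forest-RI, and the normalized vote of Adaboost. Throughout,

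$$D=\log_2N,\qquad \theta=\gamma^2D .$$

Roughly, $\theta$ is the information available to one tree and $J$ is the information available to the forest.

The closest earlier work concerns upper bounds. Lacasse et al. (2007) sharpened Breiman's bound to $v/(1+v)$, where $v=\operatorname{var}(mr)/s^2$. Germain et al. (2015) study an algorithm that minimizes an empirical version of it. Bernard, Heutte and Adam (2010) examine strength and correlation by experiment. The lower bounds of Lin and Jeon (2006) and Klusowski (2021) concern mean squared error over repeated training sets, for particular kinds of regression forests. We know of no earlier determination of the least correlation that trees of a given size can have at a given strength.

The tools have classical sources. Lemma 2.2 applies the variance inequality of Bhattacharyya (1946). Reducing a randomized tree to a polynomial in one variable is the method of Minsky and Papert (1969) and Nisan and Szegedy (1994). Lemma 2.3 is related to the bounds on Fourier coefficients of trees in O'Donnell and Servedio (2007) and Tal (2020). The votes of the forests we construct are U-statistics in the inputs, and their small variance comes from degeneracy in the sense of Hoeffding (1948).

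### 1.2. Outline of paper

Section 2 proves that on $\gamma$-weak data, every forest satisfies

$$\bar\rho\ \ge\ \frac{(s-\delta_j)_+^2}{J+J^2/2!+\cdots+J^j/j!}\qquad(j=1,2,\dots),$$

where $\delta_j\le(88\theta)^{j+1/2}$.

Sections 3 to 6 concern symmetric data. Section 3 constructs forests that match the lower bound. Section 4 gives the exact limiting trade-off when the Bayes rate is held fixed and $1\ll D\ll M$. Section 5 shows that the lower steps of this trade-off require leaves that vote for their less probable class. Section 6 finds the limiting error of the forests that minimize the ratio on each step. Section 7 contains remarks, and the longer proofs are in two appendices.

## 2. A lower bound for the correlation

### 2.1. The response curve

Let the data be $\gamma$-weak, and let $\nu_i$ be the marginal distribution of $X_i$. Then $\int a_i\,d\nu_i=0$. Define the product measure

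$$P_t=\prod_i(1+ta_i)\,\nu_i ,$$

and write $E_t$ for integration against it. The distributions of $\mathbf X$ in the two classes are $P_1$ and $P_{-1}$. For real $|t|\le1/\gamma$, $P_t$ is a probability measure. For complex $t$ it is a complex measure.

**Definition 2.1.** The *response curve* of a forest is the odd polynomial

$$G(t)=\tfrac12\,(E_t\,g-E_{-t}\,g).$$

The strength is $s=G(1)$. We will see that low correlation makes $G$ flat at $\pm1$, while small trees prevent $G$ from bending quickly. For a polynomial $f$, put

$$V_J(f)=\sum_{l\ge1}\frac{f^{(l)}(1)^2}{l!\,J^l}. \tag{2}$$

**Lemma 2.2.** *On $\gamma$-weak data, every forest has $\operatorname{var}(mr)\ge V_J(G)$.*

**Proof:** Put $U(t)=E_tg$ and $b_i=a_i/(1+a_i)$. Under $P_1$ the $b_i$ are independent with mean zero, and their variances sum to at most $J$. Also $dP_{1+w}/dP_1=\prod_i(1+wb_i)$. If $e_l$ denotes the $l$th elementary symmetric polynomial, it follows that

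$$U^{(l)}(1)/l!=E_1[\,g\,e_l(\mathbf b)\,]. \tag{3}$$

The functions $e_l(\mathbf b)$, $l\ge0$, are orthogonal under $P_1$, and $E_1e_l(\mathbf b)^2\le J^l/l!$. By Bessel's inequality, the variance of $g$ in class $1$ is at least $V_J(U)$.

Exchanging the classes, the variance in class $-1$ is at least $V_J(\tilde U)$, where $\tilde U(t)=-U(-t)$. The variance of $mr$ is at least the average of these two variances. Since $V_J$ is convex and $G=(U+\tilde U)/2$, the lemma follows. □

### 2.2. The effect of tree size

**Lemma 2.3.** *On $\gamma$-weak data, for every forest, every $l\ge1$ and every $t\in[-1,1]$,*

$$\frac{|G^{(l)}(t)|}{l!}\le\Big(21\gamma^2\big(1+D/l\big)\Big)^{l/2}.$$

**Proof:** Take real $u,v$ with $|u|\le1/(2\gamma)$ and $|v|\le1/(4\gamma)$, and put $z=u+\sqrt{-1}\,v$. A leaf is a product set $A=\prod A_i$. Leaves with $P_0(A)=0$ can be ignored. Put

$$p_i=\int_{A_i}(1+ua_i)\,d\nu_i,\qquad d_i=\int_{A_i}a_i\,d\nu_i .$$

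Since $1+ua_i\ge1/2$ and $a_i$ has mean zero, $|d_i|\le2\gamma\min(p_i,1-p_i)$. Hence

$$(d_i/p_i)^2\le4\gamma^2\log_2(1/p_i).$$

This is clear for $p_i\le1/2$. For $p_i>1/2$, use $x^2\le\log_2(1+x)$ with $x=(1-p_i)/p_i\in[0,1]$. Therefore

$$|P_z(A)|=\prod_i p_i\big(1+v^2d_i^2/p_i^2\big)^{1/2}\le P_u(A)^{1-\beta},\qquad \beta=\frac{2\gamma^2v^2}{\ln2}<1 .$$

A tree has at most $N$ leaves, and their $P_u$-probabilities sum to one. By concavity, $\sum_A|P_z(A)|\le N^\beta=e^{2\theta v^2}$. Averaging over trees gives $|G(z)|\le e^{2\theta v^2}$.

Apply Cauchy's estimate on the circle about $t$ of radius $(4\gamma)^{-1}(1+D/l)^{-1/2}$. This circle lies in the allowed rectangle, and on it $|G|\le e^{l/8}$. Since $16e^{1/4}<21$, the lemma follows. □

The bound in the lemma is always at most $(42\theta)^{l/2}$. For $l\le D$ it is at most $(42\theta/l)^{l/2}$.

### 2.3. The bound

The two lemmas are joined by the two-point integration formula associated with Hermite (1878). Fix $j\ge1$ and let $K(t)=(t^2-1)^j/(2j)!$. Integrate $KG^{(2j+1)}$ by parts $2j$ times. Since $K$ is even, $G$ is odd, and $K$ has zeros of order $j$ at $\pm1$,

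$$G(1)=\sum_{l=1}^j(-1)^{l+1}w_l\,G^{(l)}(1)+\frac12\int_{-1}^1K(t)\,G^{(2j+1)}(t)\,dt, \tag{4}$$

where

$$w_l=K^{(2j-l)}(1)=\frac1{l!}\prod_{m=0}^{l-1}\frac{2j-2m}{2j-m}\le\frac1{l!}.$$

Define

$$B_j(J)=\sum_{l=1}^j l!\,w_l^2J^l\le\sum_{l=1}^j\frac{J^l}{l!},\qquad \delta_j=\Big(44\gamma^2\Big(1+\frac D{2j+1}\Big)\Big)^{j+1/2}.$$

By the Cauchy–Schwarz inequality, the sum in (4) is at most $(B_j(J)V_J(G))^{1/2}$. The last term of (4) is at most $2j+1$ times the bound of Lemma 2.3 for $l=2j+1$. This is at most $\delta_j$, because $21\,l^{2/l}<44$ for $l\ge3$. Lemma 2.2 and (1) now give:

**Theorem 2.4.** *On $\gamma$-weak data, every forest of trees with at most $N$ leaves satisfies, for every $j\ge1$,*

$$\bar\rho\ \ge\ \operatorname{var}(mr)\ \ge\ \frac{(s-\delta_j)_+^2}{B_j(J)}.$$

The first two denominators are $B_1=J$ and $B_2=J+2J^2/9$. By Lemma 2.3, no forest has strength above $\sqrt{42\theta}$. When $\theta$ is small, a c/s2 ratio below a fixed fraction of $1/J$ therefore costs most of the available strength: it forces $s=O(\theta^{3/2})$. The theorem bounds $\operatorname{var}(mr)$ itself, so it also limits the bound of Lacasse et al.

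## 3. Forests that match the bound

From here through Section 6 the data are symmetric.

### 3.1. Using random subsets of the inputs

Let $n\le\min(D,M)$, and let $\varphi:\{\pm1\}^n\to[-1,1]$ be odd. Draw an ordered list of $n$ distinct inputs uniformly, and draw a threshold uniformly from $[-1,1]$. The tree reads these inputs. It votes $+1$ if $\varphi$ exceeds the threshold, and $-1$ otherwise. Call this the *subset forest* of $\varphi$. Its response curve is $G(t)=E_t\varphi$.

The vote $g$ is odd, so the margin has the same distribution in both classes. It is also a symmetric function of the inputs. The symmetric functions form a space of dimension $M+1$, for which $e_0(\mathbf b),\dots,e_M(\mathbf b)$ are an orthogonal basis. Thus (3) gives

$$\operatorname{var}(mr)=\sum_{l=1}^n\frac{(G^{(l)}(1)/l!)^2}{\binom Ml(J/M)^l}. \tag{5}$$

The denominator in (5) is at least $(J/l)^l$. For fixed $l$ it is asymptotic to $J^l/l!$ as $M\to\infty$.

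The two class distributions of $n$ inputs have Hellinger affinity $(1-\gamma^2)^{n/2}$. Their squared total variation distance is therefore at most $1-(1-\gamma^2)^n$, and so is the squared strength of each tree. Hence $sd(\Theta)^2\ge(1-\gamma^2)^n$, and

$$\operatorname{var}(mr)\le\bar\rho\le(1-\gamma^2)^{-n}\operatorname{var}(mr). \tag{6}$$

### 3.2. Flattening the response curve

By (5), we want the first derivatives of $G$ to vanish at $1$. The difficulty is to keep $G(1)$ large while $|\varphi|\le1$.

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. On symmetric data with $\theta\le1$, for each integer $1\le j\le c\min(D,J)$, some subset forest has*

$$s\ge\Big(\frac\theta{40j}\Big)^{j-1/2},\qquad \frac{\bar\rho}{s^2}\le\Big(\frac{Cj}J\Big)^j .$$

*If $j$ is fixed, $\theta\to0$ and $J\to\infty$, these forests have $\delta_j/s\to0$ and $\bar\rho\sim s^2/B_j(J)$.*

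**Proof:** See Appendix I. □

So each inequality in Theorem 2.4 is asymptotically sharp, including the constant.

Suppose that $\gamma$ and $N$ are fixed and $M$ grows. Two of these trees share an input with probability of order $1/M$, which might suggest a floor of that order for the correlation. But their correlation is $O(M^{-j})$, and their strength does not depend on $M$.

**Definition 3.2.** The *least ratio* $\Gamma(s)$ is the infimum of the c/s2 ratio over all forests with strength at least $s$.

The two theorems determine $\log\Gamma$ within an absolute factor, uniformly over a wide range.

**Corollary 3.3.** *There is an absolute $c'>0$ such that, on symmetric data with $\theta\le c'$, for all integers $1\le j\le c'\min(D,J)$,*

$$(j/J)^{3j}\le\Gamma\big((\theta/j)^j\big)\le(j/J)^{j/3}.$$

**Proof:** For small $c'$ we have $\delta_{2j}\le(22\theta/j)^{2j}\le\frac12(\theta/j)^j$ and $B_{2j}(J)\le(eJ/2j)^{2j}$. Theorem 2.4 then bounds the ratio below by $\frac14(2j/eJ)^{2j}\ge(j/J)^{3j}$.

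For the upper bound, use Theorem 3.1 with $\lceil j/2\rceil$. The strength is at least $(\theta/40j)^{j/2}\ge(\theta/j)^j$. The ratio is at most $(Cj/J)^{j/2}\le(j/J)^{j/3}$. □

## 4. The exact trade-off at a fixed Bayes rate

Now let the inputs become more numerous and weaker, with the total information held steady:

$$J\to\mu^2\in(0,\infty),\qquad D\to\infty,\qquad D/M\to0. \tag{7}$$

Here $\mu>0$, and $\theta\sim\mu^2D/M\to0$. Any $N$ that grows like a power of $M$ is allowed.

The Bayes rule is the majority of the inputs. Its error tends to $\Phi(-\mu)$, where $\Phi$ is the distribution function of a standard normal variable $Z$. The forest of stumps that votes a randomly chosen input computes this rule. It has $s=\gamma$ and $\bar\rho=1/M$, so its ratio tends to $1/\mu^2$.

For odd $k$, define

$$r_k=\min\{V_{\mu^2}(f):\ f\text{ an odd polynomial},\ \deg f\le k,\ f(1)=1\}.$$

The form (2) is positive definite on odd polynomials, so the minimizer $f_k$ is unique. Let $\ell_k$ be its coefficient of $t^k$, and put

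$$\kappa_k=\frac1{k!}\min\{E|q(Z)|:\ q\text{ monic of degree }k\},\qquad \sigma_k=\frac{\kappa_k}{|\ell_k|}.$$

**Theorem 4.1.** *Every $\ell_k$ is nonzero, and $r_1>r_3>r_5>\cdots$. On symmetric data, in the limit (7), the following hold.*

*(i) The greatest strength is asymptotic to $\sigma_1\sqrt\theta$. If $s/\sqrt\theta\to\sigma\in(0,\sigma_1)$, then $\Gamma(s)\to r_1$.*

*(ii) For fixed odd $k$, if $\theta^{(k+2)/2}\ll s\ll\theta^{k/2}$, then $\Gamma(s)\to r_k$.*

*(iii) For fixed odd $k\ge3$, if $s/\theta^{k/2}\to\sigma\in(0,\infty)$, then*

$$\Gamma(s)\to r_k+(r_{k-2}-r_k)\Big(1-\frac{\sigma_k}\sigma\Big)_+^2 .$$

**Proof:** See Appendix II. □

Part (ii) gives the steps of a staircase, and part (iii) gives the curves that join them.

For $k=1$ we have $r_1=1/\mu^2$ and $\sigma_1=\sqrt{2/\pi}$. For $k=3$, write $f=(1-\ell)t+\ell t^3$. Then

$$V_{\mu^2}(f)=\frac{(1+2\ell)^2}{\mu^2}+\frac{18\ell^2}{\mu^4}+\frac{6\ell^2}{\mu^6},$$

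so that

$$\ell_3=-\frac{\mu^4}{2\mu^4+9\mu^2+3},\qquad \frac1{r_3}=\mu^2+\frac{2\mu^6}{9\mu^2+3}. \tag{8}$$

If the Bayes rate $R$ is small, then $\mu^2\sim2\ln(1/R)$. So on the whole first step, the best that Breiman's bound can certify is about $1/(2\ln(1/R))$. At a Bayes rate of 1%, the exact limiting value is .185.

## 5. Trees that follow their leaves

Say that a forest *follows its leaves* if, given the splits of the tree, the mean vote in a leaf never favors the class that is strictly less probable there. Voting for the more probable class is one example. Drawing the vote from the class distribution in the leaf is another. The splits are unrestricted.

**Theorem 5.1.** *On symmetric data, a forest with $s>0$ that follows its leaves has*

$$\frac{\bar\rho}{s^2}\ge\frac{\big(1-5\gamma^2\log_2(N/s)\big)_+^2}{J}.$$

**Proof:** Suppose that a leaf $A$ fixes $\tau$ inputs, whose sum is $z$, and has mean vote $v$. Then $vz\ge0$. The leaf contributes to $G$ the term

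$$G_A(t)=|v|\,2^{-\tau}(1-\gamma^2t^2)^{\tau/2}\sinh\big(|z|\operatorname{artanh}\gamma t\big).$$

The last factor is convex on $[0,1]$ and vanishes at $0$, so its derivative at $1$ is at least its value there. Hence

$$G_A'(1)\ge\Big(1-\frac{\tau\gamma^2}{1-\gamma^2}\Big)G_A(1).$$

Also $0\le\tau G_A(1)\le\frac\tau2(5/8)^\tau\le2^{-\tau/3}$. Put $m=3\log_2(N/s)$. In each tree, the leaves with $\tau>m$ contribute at most $s$ to $\sum_A\tau G_A(1)$. Averaging over trees,

$$E\sum_A\tau G_A(1)\le(m+1)s\le4s\log_2(N/s).$$

It follows that $G'(1)\ge s\,(1-5\gamma^2\log_2(N/s))$. By Lemma 2.2, $\bar\rho\ge G'(1)^2/J$. □

In the limit (7), such a forest cannot improve on the limiting ratio of the stumps unless its strength is exponentially small in $M$. Randomizing the splits is not enough to reach the lower steps of Theorem 4.1.

## 6. A smaller ratio can mean a larger error

Let $He_l$ be the monic Hermite polynomials, orthogonal for $Z$. If $f_k(t)=\sum_l\alpha_lt^l$, put $p_k(z)=\sum_l\alpha_l\mu^{-l}He_l(z)$.

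**Theorem 6.1.** *On symmetric data in the limit (7), fix an odd $k$. Every sequence of forests with $s\gg\theta^{(k+2)/2}$ and $\bar\rho/s^2\to r_k$ satisfies*

$$PE^*\to P\big(p_k(\mu+Z)<0\big).$$

**Proof:** See Appendix II. □

For $k=1$ this is the Bayes rate. On the first step, then, Breiman's guide is right: reaching the least ratio forces the least error.

On the second step it misleads. By (8), $p_3(z)$ is a positive multiple of $z(z_0^2-z^2)$, where $z_0^2=3\mu^2+12+3/\mu^2$. The forest reverses its decision where the evidence is strongest. Its limiting error is

$$\Phi(-\mu)+\Phi(\mu-z_0)-\Phi(-\mu-z_0)>\Phi(-\mu).$$

As the Bayes rate $R$ tends to zero, this error is $R^{4-2\sqrt3+o(1)}$, and $4-2\sqrt3\approx.54$. Table 1 gives some values.

*Table 1.* Limiting values for forests of least ratio.

| Bayes rate (= error on first step) | Ratio on first step | Ratio on second step | Error on second step |
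|---|---|---|---|
| $10^{-2}$ | .185 | .087 | $1.1\times10^{-2}$ |
| $10^{-3}$ | .105 | .034 | $1.5\times10^{-3}$ |
| $10^{-6}$ | .044 | .0074 | $1.5\times10^{-5}$ |

## 7. Remarks and conclusions

On $\gamma$-weak data, the room for lowering correlation at a given strength is limited by the information in one tree and the information in all the inputs. The limit holds for each training set, so neither tuning nor a new source of randomness can remove it. It restricts what the two numbers can certify. The forest itself may be far more accurate, as the stumps show.

The matching forests are built from the true distribution. They establish sharpness and are not proposed as learning algorithms.

The lower bound also applies to splits on several binary inputs, as in Breiman's Forest-RC or with random Boolean combinations. A tree of depth $d$ using $L$ binary inputs per split can be rewritten with single-input splits and at most $2^{Ld}$ leaves. Theorem 2.4 then holds with $D=Ld$.

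We have not treated inputs that are dependent given the class, or more than two classes. Breiman's experiment had ten classes, and there the margin contains a maximum and is no longer an average of small trees.

His alternative multiclass bound, equation (9) of his paper, avoids the maximum, but it is never below one. To see this, let $W_k$ be the share of votes for the true class minus the share for class $k$. The bound is $\sum_k\operatorname{var}(W_k)/(EW_k)^2$. Since $W_k=0$ when $Y=k$, we have $(EW_k)^2\le P(Y\ne k)\,EW_k^2$. The $k$th term is therefore at least $P(Y=k)$, and the terms sum to at least one.

## Appendix I: Construction of the forests

**Proof of Theorem 3.1:** Put

$$q=2\lfloor(D-1)/16\rfloor,\qquad n=8q+1,\qquad m=7q/2 .$$

If $c$ is small, then $q\ge D/10$, $q\ge2j$ and $n\le D\le M$. The last inequality holds because $\gamma^2D\le1$ and $J\ge1/c$. Also $m\gamma^2\le1/2$ and $\gamma^2\le j/q$. We construct $\varphi$ so that $G'(t)$ is proportional to $(1-t^2)^{j-1}(1-\gamma^2t^2)^m$.

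*The function $\varphi$.* Let $\pi_r(y)$ be the probability that $r$ independent fair signs sum to $y$. If the signs have mean $u$, that probability becomes $\pi_r(y)(1-u^2)^{r/2}e^{y\operatorname{artanh}u}$.

For $0\le l<j$, let $K_l(y)$ be the value of $e_{2l}/\binom q{2l}$ at $q$ signs with sum $y$. For signs of mean $u$, its expectation is $u^{2l}$. For fair signs, its second moment is $\binom q{2l}^{-1}\le(2j/q)^{2l}$. Define an even function on the even integers by

$$\psi_l(y)=K_l(y)\,\pi_q(y)/\pi_{8q}(y)\quad(|y|\le q),\qquad \psi_l(y)=0\quad(|y|>q).$$

If $T$ is a sum of $8q$ independent signs of mean $u$, then $E\psi_l(T)=u^{2l}(1-u^2)^m$.

We use the standard estimate $\binom ri\ge(2r)^{-1/2}2^{rH(i/r)}$, where $H$ is the binary entropy (MacWilliams & Sloane, 1977, Chapter 10). Since $(1-H(p))\ln2\le(2p-1)^2$, it gives $\pi_r(y)\ge(2r)^{-1/2}e^{-y^2/r}$. The even moments of a sum of $q$ fair signs are at most those of $\sqrt q\,Z$. Hence

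$$\sum_{|y|\le q}\frac{\pi_q(y)}{\pi_{8q}(y)^2}\le16q\sum_y\pi_q(y)\,e^{y^2/(4q)}\le16q\,Ee^{Z^2/4}=16\sqrt2\,q<25q .$$

By the Cauchy–Schwarz inequality, $\sum_y|\psi_l(y)|\le5\sqrt q\,(2j/q)^l$. Now put

$$\psi=\sum_{l=0}^{j-1}\binom{j-1}l(-1)^l\gamma^{2(j-1-l)}\psi_l,\qquad W=5\sqrt q\,(3j/q)^{j-1}.$$

Then $\sum_y|\psi(y)|\le W$ and $E\psi(T)=(\gamma^2-u^2)^{j-1}(1-u^2)^m$. At $n$ signs with sum $z$, define

$$\varphi(z)=W^{-1}\sum_y\operatorname{sign}(z-y)\,\psi(y).$$

This function is odd and bounded by one, and $\varphi(y+1)-\varphi(y-1)=2\psi(y)/W$. Differentiating in the mean of each sign in turn gives $\frac d{du}E\varphi=(n/W)\,E\psi(T)$. With $u=\gamma t$,

$$G'(t)=\frac{n\gamma^{2j-1}}W\,(1-t^2)^{j-1}(1-\gamma^2t^2)^m .$$

*The strength.* We have

$$\Lambda:=\int_0^1(1-t^2)^{j-1}(1-\gamma^2t^2)^m\,dt\ge\frac12\int_0^{1/\sqrt j}(1-jt^2)\,dt=\frac1{3\sqrt j}.$$

Therefore

$$s=\frac{n\gamma^{2j-1}\Lambda}W\ge\frac{8\sqrt3}{15}\Big(\frac{q\gamma^2}{3j}\Big)^{j-1/2}\ge\Big(\frac\theta{40j}\Big)^{j-1/2}.$$

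*The correlation.* Put $\eta_l=G^{(l)}(1)/(l!\,s)$. Then $\eta_l=0$ for $1\le l<j$. On the circle $|t-1|=r\ge1$,

$$|G'(t)|/s\le3\sqrt j\,(3r^2)^{j-1}e^{2r^2}.$$

For $l\ge j$, Cauchy's estimate gives $|\eta_l|\le3^jr^{2j-l}e^{2r^2}$. Take $r^2=l/j$ and use $(l/j)^{2j}\le e^{2l}$. This gives $\eta_l^2\le9^j(e^6j/l)^l$.

So the $l$th term of (5), divided by $s^2$, is at most $9^j(e^6j/J)^l$. For small $c$ these terms sum to at most $2(9e^6j/J)^j$. Since $(1-\gamma^2)^n\ge1/4$, the bound on the ratio follows from (6).

*The constant.* Let $j$ be fixed, $\theta\to0$ and $J\to\infty$. The terms with $l>j$ total $O(J^{-j-1})$. Also $\Lambda\to2^{j-1}(j-1)!/(2j-1)!!$, so

$$|\eta_j|=\frac{2^{j-1}(1-\gamma^2)^m}{j\Lambda}\to\frac{(2j-1)!!}{j!}=\frac1{j!\,w_j}.$$

By (5) and (6), $\bar\rho/s^2\sim1/(j!\,w_j^2J^j)\sim1/B_j(J)$. Finally, $\delta_j/s=O(\theta)$. □

## Appendix II: The limiting trade-off

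Fix an odd $k$, and write $V=V_{\mu^2}$ and $G(t)=\sum_{l\text{ odd}}c_lt^l$. Lemma 2.3 gives $|c_l|\le(42\theta)^{l/2}$. Let $G_k$ be the part of $G$ of degree at most $k$. As $\theta\to0$, for each fixed $i\ge0$ and uniformly over forests,

$$G^{(i)}(1)=G_k^{(i)}(1)+O(\theta^{(k+2)/2}). \tag{A1}$$

We also use a standard limit. For each $n$, let $\xi_1,\dots,\xi_n$ be independent and identically distributed, with mean zero, variance one, and a bound independent of $n$. Then, jointly for $l\le k$,

$$l!\,n^{-l/2}e_l(\boldsymbol\xi)\to He_l(Z)\quad\text{in distribution.} \tag{A2}$$

Indeed, the power sums of the $\xi_i/\sqrt n$ tend to $Z,1,0,0,\dots$. So the coefficients of $\prod(1+w\xi_i/\sqrt n)$ tend to those of $e^{wZ-w^2/2}$. The second moments in (A2) are bounded, so the first absolute moments of linear combinations converge too.

**Lemma A.1.** *Let the data be $\gamma$-weak, with $J\to\mu^2$ and $\theta\to0$. Take forests with $s\gg\theta^{(k+2)/2}$ whose ratios tend to $r<\infty$. Then the coefficients of $G_k/s$ are bounded, and every limit point $f$ has $f(1)=1$ and $V(f)\le r$. In particular, $r\ge r_k$.*

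**Proof:** By Lemma 2.2, the first $k$ terms of $V_J(G/s)$ sum to at most $r+o(1)$. By (A1), the same holds for $G_k/s$, and $G_k(1)/s\to1$. A polynomial of degree at most $k$ is determined by its value and first $k$ derivatives at $1$. The assertions follow. □

**Lemma A.2.** *On symmetric data in the limit (7):*

*(a) If a sequence of forests has $c_l=o(\theta^{l/2})$ for all odd $l<k$, then $\limsup|c_k|/\theta^{k/2}\le\kappa_k$.*

*(b) Let numbers $c_1,c_3,\dots,c_k$ be prescribed, with $c_l=o(\theta^{l/2})$ for $l<k$ and $c_k/\theta^{k/2}\to u\in(-\kappa_k,\kappa_k)$. Then eventually they are the coefficients of $G_k$ for some subset forest.*

**Proof:** (a) For odd $l$ we have $c_l=\gamma^lE_\Theta E_0[h\,e_l(\mathbf X)]$, where the inputs are fair signs under $P_0$. Fix a tree and remove its redundant splits. List the inputs in the order in which the tree reads them, followed by the unread ones in index order. The listed values $\xi_1,\dots,\xi_M$ are again independent fair signs, and $e_l(\mathbf X)=e_l(\boldsymbol\xi)$.

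Put $n=\lceil D+\sqrt D\rceil$, which is eventually at most $M$. A leaf of depth $\tau$ contributes at most $2^{-\tau}\tau^l$ in absolute value to $E_0[h\,e_l]$. For large $D$, the leaves deeper than $n$ therefore contribute at most $N2^{-n}n^l=o(1)$ in all.

Let $h'$ equal $h$ on the other leaves and zero on these. It is a function of $\xi_1,\dots,\xi_n$, so $E_0[h'e_l(\boldsymbol\xi)]=E_0[h'e_l(\xi_1,\dots,\xi_n)]$. Since $|h'|\le1$ and $n/D\to1$, (A2) gives, for any fixed numbers $\beta_l$,

$$\limsup\Big|\sum_l\beta_l\,c_l\,\theta^{-l/2}\Big|\le\|\beta\|:=E\Big|\sum_l\beta_l\frac{He_l(Z)}{l!}\Big| .$$

The sums run over odd $l\le k$.

The minimum defining $\kappa_k$ can be taken over odd polynomials, on replacing $q(z)$ by $(q(z)-q(-z))/2$. Thus $\kappa_k=\min\{\|\beta\|:\beta_k=1\}$. Choosing a minimizing $\beta$ proves (a).

(b) Now put $n=\lfloor D\rfloor$. As $\varphi$ ranges over odd functions bounded by one, the vectors $(n^{-l/2}E_0[\varphi\,e_l])_l$ form a compact convex set $\mathcal K_n$. Its support function is

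$$\beta\mapsto E_0\Big|\sum_l\beta_l\,n^{-l/2}e_l\Big| .$$

These functions have a common Lipschitz constant. By (A2) they converge to the norm $\|\beta\|$, uniformly on its unit sphere.

The point $(0,\dots,0,u)$ has inner product at most $|u|/\kappa_k<1$ with every $\beta$ on that sphere. So any sequence converging to this point eventually lies in $\mathcal K_n$. Apply this to the sequence $(c_l(\gamma^2n)^{-l/2})_l$. □

**Proof of Theorem 4.1:**

*The steps are distinct.* To an odd polynomial $f=\sum\alpha_lt^l$ associate $p=\sum\alpha_l\mu^{-l}He_l$. The identity $He_l(\mu+Z)=\sum_i\binom li\mu^{l-i}He_i(Z)$ gives

$$p(\mu+Z)=\sum_{i\ge0}\frac{f^{(i)}(1)}{i!\,\mu^i}He_i(Z). \tag{A3}$$

So $p(\mu+Z)$ has mean $f(1)$ and variance $V(f)$.

Let $S=\mu Y+Z$, with $Z$ independent of $Y$. Then $E(Y\mid S)=\tanh\mu S$. The problem defining $r_k$ is to minimize $Ep(S)^2$ subject to $E[p(S)\tanh\mu S]=1$. Hence $p_k$ is a positive multiple of the orthogonal projection of $\tanh\mu S$ on the odd polynomials of degree at most $k$.

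Clearly $\ell_1=1$. Suppose that $k=2j-1\ge3$ and $\ell_k=0$. The residual of the projection is then $\tanh\mu z-z\,q(z^2)$, with $\deg q\le j-2$. It is orthogonal to $z,z^3,\dots,z^{2j-1}$, so it changes sign at least $j$ times on $(0,\infty)$. But

$$\frac{\tanh\mu\sqrt x}{\sqrt x}=\sum_{m\ge0}\frac{2\mu}{\mu^2x+\pi^2(m+1/2)^2}$$

has a $(j-1)$th derivative that never vanishes for $x>0$. By Rolle's theorem it agrees with $q(x)$ at no more than $j-1$ such points. This is a contradiction. So $\ell_k\ne0$, and uniqueness of the minimizer gives $r_k<r_{k-2}$.

*A constrained minimum.* Let $k\ge3$, and add to the problem defining $r_k$ the condition that the coefficient of $t^k$ equal $\ell$. The minimum is a quadratic function of $\ell$. It is least at $\ell_k$, where it equals $r_k$, and it equals $r_{k-2}$ at zero. It is therefore

$$r_k+(r_{k-2}-r_k)(1-\ell/\ell_k)^2 .$$

Its minimum over $|\ell|\le\kappa_k/\sigma$ is the expression in (iii).

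*Upper bounds.* Let $k\ge1$ and $s/\theta^{k/2}\to\sigma\in(0,\infty)$. Take an odd $f$ of degree at most $k$ with $f(1)=1$, whose coefficient $\ell$ of $t^k$ satisfies $|\ell|<\kappa_k/\sigma$. For a small fixed $\varepsilon>0$, Lemma A.2(b) gives subset forests with $G_k=(1+\varepsilon)sf$. By (A1) their strength is $(1+\varepsilon+o(1))s$, which is eventually at least $s$.

By (A1) again, the first $k$ terms of (5) sum to $(1+\varepsilon)^2s^2(V(f)+o(1))$. For $k<l\le n$, Lemma 2.3 bounds the $l$th term by $(42\theta/J)^l$. These terms total $O(\theta^{k+1})=o(s^2)$. By (6), the ratio tends to $V(f)$.

Taking the infimum over $f$ gives the upper bounds on $\Gamma$ in (i) and (iii). The upper bound in (ii) follows because $\Gamma$ is nondecreasing, on comparing $s$ with $\sigma\theta^{k/2}$ for a fixed $\sigma<\sigma_k$.

*Lower bounds.* Lemma A.1 gives the lower bounds on $\Gamma$ in (i) and (ii). The greatest strength in (i) follows from (A1) and both parts of Lemma A.2 with $k=1$.

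For (iii), take forests of strength $s'\ge s$ whose ratios tend, along a subsequence, to $\liminf\Gamma(s)$. This is finite by the upper bound. By Lemma A.1 we may pass to a further subsequence on which $G_k/s'\to f$, with $V(f)\le\liminf\Gamma(s)$, and on which $s'/\theta^{k/2}$ has a limit in $[\sigma,\infty]$. Let $\ell$ be the coefficient of $t^k$ in $f$.

If that limit is infinite, then $\ell=0$, because $c_k=O(\theta^{k/2})$. If it is finite, then $c_l=O(\theta^{k/2})=o(\theta^{l/2})$ for $l<k$, and Lemma A.2(a) gives $|\ell|\le\kappa_k/\sigma$. In both cases $V(f)$ is at least the expression in (iii). □

**Proof of Theorem 6.1:** Write $g=g_o+g_e$, with $g_o$ odd and $g_e$ even in $\mathbf x$. Given $Y=\pm1$, the margin is distributed as $g_o\pm g_e$ under $P_1$. Also $E_tg_o=G(t)$. Hence

$$\operatorname{var}(mr)=E_1(g_o-s)^2+E_1g_e^2. \tag{A4}$$

By Lemma A.1 and uniqueness of the minimizer, $G_k/s\to f_k$. By (3), applied to $g_o$, the projection of $g_o/s$ on the span of $e_0(\mathbf b),\dots,e_k(\mathbf b)$ in $L^2(P_1)$ is

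$$\Pi=\sum_{l=0}^k\frac{G^{(l)}(1)}{l!\,s}\cdot\frac{e_l(\mathbf b)}{\binom Ml(J/M)^l}.$$

By (A1), its variance tends to $V(f_k)=r_k$. Since $\operatorname{var}(mr)/s^2\le r_k+o(1)$, (A4) shows that $g_o/s-\Pi$ and $g_e/s$ both tend to zero in $L^2(P_1)$.

Apply (A2) to $\xi_i=b_i\sqrt{M/J}$, and use (A3). It follows that $\Pi$, and hence $mr/s$, converges in distribution to $p_k(\mu+Z)$. This limit has no atom at zero, so $PE^*$ converges as stated. □
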